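# Optimal Filters for Partially Observed SIS Epidemics on Strongly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant factor, the number of real variables needed to track exactly the infection probabilities of a partially observed discrete-time Susceptible-Infected-Susceptible (SIS) epidemic on a strongly connected network with known, time-varying rates. Watkins, Nowzari and Pappas gave an exact filter for observer sets which form a vertex cover of the moralized spreading graph. For an arbitrary nonempty observer set, let $D=\sum_K(2^{|K|}-1)$, where $K$ ranges over the components left in that graph when the observers are deleted. A direct extension of their filter stores $D$ real numbers. Our main result is a converse for every such network and observer set. An exact filter which is continuous in the rates must store $2^{-13}D$ real numbers, even if all rates lie in an arbitrarily short interval. A filter whose error is at most $\varepsilon<1/2$ for all rates and all possible observations must store $2^{-13}D$ bits. Under the non-uniform exponential time hypothesis, a class of such networks admits worst-case polynomial-time inference if and only if the components have $O(\log n)$ nodes. On the $n$-node square grid, $\Theta(n/\sqrt{\log n})$ observers are necessary and sufficient for an exact continuous filter of polynomial size, whereas a vertex cover needs about $4n/5$.

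## I. Introduction

Feedback control of a spreading process requires an estimate of which nodes are infected, and in most applications only some nodes can be monitored. A designer therefore needs to know which choices of monitored nodes make the estimate computable. The survey [2] describes the wider field. We review here the work closest to this question.

Watkins, Nowzari and Pappas [1] studied it for the discrete-time SIS process. Their main theorem states that the node states are conditionally independent given the observations, for all rates, exactly when the observers form a vertex cover of the moralized spreading graph. From this they derive an exact filter and a convex controller. The condition is demanding, and it characterizes independence rather than tractability. It leaves open whether other observer sets admit small filters. The authors also ask about approximate inference when the condition fails.

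Approximate filters that exploit locality have been developed for dynamic Bayesian networks [3], factorial hidden Markov models [4] and epidemics [5]. They do not characterize the tractable observer sets. In the other direction, computing and forecasting epidemic probabilities is hard on suitably constructed networks [6], [7], and approximate conditioning is hard in general Bayesian networks [8]. These results do not say whether a given network with given observers is hard.

The closest lower bounds are those of Chandrasekaran, Srebro and Harsha [9] and of Kwisthout and Bodlaender [10]. Under complexity hypotheses, they show that large treewidth obstructs inference in graphical models. Their reductions choose the local probability tables freely. In the SIS process one can choose only healing and infection rates, information travels along directed edges, and most nodes may be far from any observer.

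***Statement of Contributions.*** We replace the vertex cover condition by a characterization which applies to every nonempty observer set of every strongly connected graph. We provide:

1. the minimal order of an exact continuous filter up to an absolute constant, and an unconditional memory bound for approximate filters (Theorem 1);
2. a characterization of polynomial-time inference under the non-uniform exponential time hypothesis (Theorem 2);
3. a memory bound for filters which are accurate only on average, on symmetric graphs (Theorem 4).

We also extend the independence theorem, filter and controller of [1] to all observer sets (Theorems 3 and 5). These extensions use standard arguments [11]. The main new step is Proposition 1: after conditioning, any unobserved component with $k$ nodes can simulate an arbitrary randomized program with $k-10$ one-bit registers.

All of our lower bounds use rates that vary over nodes, edges and time, as in the model of [1]. Theorems 1 and 2 concern all possible observation histories, including unlikely ones. The memory bounds use horizons exponential in the component size.

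### A. Notation

For a bit $a$ we write $\bar a=1-a$, and $\oplus$ denotes addition modulo two. The restriction of a vector $X$ to a set $S$ is $X_S$. Logarithms are to base two, and $h$ is the binary entropy function.

## II. Modeling and Problem Statement

We use the model of [1]. Let $G=(V,E)$ be a directed graph on $n$ nodes without loops, and let $\mathcal N_i^{\rm in}$ be the set of in-neighbors of $i$. The state $X_i(t)$ is $1$ if node $i$ is infected and $0$ otherwise. The initial states are independent, with infection probabilities in $(0,1)$. Given $X(t)=x$, the nodes update independently, and node $i$ is infected at time $t+1$ with probability

$$
P_i(1\mid x)=(1-\delta_i)x_i+(1-x_i)\Big(1-\prod_{j\in\mathcal N_i^{\rm in}}(1-\beta_{ji}x_j)\Big). \tag{1}
$$

The healing rates $\delta_i$ and infection rates $\beta_{ji}$ lie in $[0,1]$. Their values at time $t$ form a known vector $\theta(t)$.

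The states of an observer set $\mathcal O\subseteq V$ are seen at every time. We write $\mathcal H_t$ for the observations through time $t$ and $\Theta_t$ for the rates through time $t$. A controller may choose $\theta(t)$ as a function of $\mathcal H_t$. A history is *possible* if it has positive probability. The quantities to be computed are

$$
\hat x_i(t|t)=\Pr(X_i(t)=1\mid\mathcal H_t,\Theta_{t-1}),\qquad
\hat x_i(t+1|t)=\Pr(X_i(t+1)=1\mid\mathcal H_t,\Theta_t).
$$

Our lower bounds use the following assumption. It holds whenever $G$ is strongly connected and $\mathcal O\neq\emptyset$.

**Assumption 1 (Connectivity).** Every unobserved node has a directed path from $\mathcal O$ and a directed path to $\mathcal O$.

## III. Observing the SIS Process with Arbitrary Observers

### A. Concepts for Filtering

A *filter* keeps a memory $\sigma_t$, initialized from $X_{\mathcal O}(0)$ and updated by

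$$
\sigma_{t+1}=F_t\big(\sigma_t,\theta(t),X_{\mathcal O}(t),X_{\mathcal O}(t+1)\big).
$$

It estimates each $\hat x_i(t|t)$ by a function of $t$, $\sigma_t$ and $X_{\mathcal O}(t)$. These maps may depend arbitrarily on $G$, $\mathcal O$ and the initial law. In particular, a filter need not represent any joint distribution.

A filter is *$\varepsilon$-accurate* if its errors are at most $\varepsilon$ for all rate sequences and possible histories. It is *exact* if $\varepsilon=0$. It *stores $b$ bits* if $\sigma_t$ takes at most $2^b$ values for each $t$. It is *continuous of order $d$* if $\sigma_t\in\mathbb R^d$ and, for each fixed history, $\sigma_t$ is continuous on the set of rates for which that history is possible.

The moralized graph $\operatorname{mor}(G)$ joins two distinct nodes if they are adjacent in $G$ or have a common out-neighbor.

**Definition 1 (Blocks).** The *blocks* are the connected components of $\operatorname{mor}(G)-\mathcal O$. We write $\kappa$ for the largest block size and set

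$$
D=\sum_{\text{blocks }K}\big(2^{|K|}-1\big).
$$

Two unobserved nodes have a *direct link* if an edge of $G$ joins them in either direction. Failing this, they have a *sensor link* if they have a common observed out-neighbor. Nodes with a common unobserved out-neighbor are joined through it by two direct links. Hence the blocks are also the components of the graph of links.

### B. Characterizing Tractable Observer Sets

The set $\mathcal O$ is a vertex cover of $\operatorname{mor}(G)$ exactly when $\kappa\le1$, and then $D=n-|\mathcal O|$. Our main result shows that $D$ measures the cost of inference for the other observer sets as well.

**Theorem 1 (Memory of SIS Inference).** *For every $G$ and $\mathcal O$ there is an exact continuous filter of order $D$. Its update, with all inferences and predictions, takes $O(n4^\kappa+|E|2^\kappa)$ arithmetic operations. If Assumption 1 holds, then:*

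*(a) Every exact continuous filter has order at least $2^{-13}D$. This remains true if it is required to work only when all rates lie in a given nonempty open interval $I\subset(0,1)$.*

*(b) For $\varepsilon<1/2$, every $\varepsilon$-accurate filter stores at least $2^{-13}D$ bits.*

An algorithm might instead keep the entire history and recompute from it. To treat this case we use the exponential time hypothesis [12] in the following non-uniform form: there is $c>0$ such that, for all large $m$, satisfiability of $m$-variable 3-CNF formulas has no circuit of size $2^{cm}$.

**Theorem 2 (Time of SIS Inference).** *Let $\mathcal C$ be any class of pairs $(G,\mathcal O)$ satisfying Assumption 1. Consider computing $\hat x_i(t|t)$ from a pair in $\mathcal C$, rational initial probabilities and rates, and a possible history.*

*If $\kappa=O(\log n)$ on $\mathcal C$, this can be done exactly in polynomial time. Otherwise, under the hypothesis above, no polynomial-time algorithm achieves a fixed additive error $\varepsilon<1/2$, and none is exact on all inputs whose rates lie in a fixed nonempty open interval $I\subset(0,1)$.*

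**Remark 1 (Role of the Graph).** Sparsity alone does not help. A directed cycle with one observer has $D=2^{n-1}-1$, and so does a bidirectional star observed at its hub.

Assumption 1 cannot simply be dropped. Suppose an observed node feeds an unobserved hub, which feeds $k$ unobserved leaves with no out-edges. There is one block, of size $k+1$. Yet the $k$ joint laws of the hub and one leaf form an exact filter of order $3k$. •

### C. Inference and Prediction by Blocks

We first construct the filter. For the partition into single nodes, the next statement is Theorem 1 of [1].

**Theorem 3 (Conditional Independence of Blocks).** *Fix any $G$ and $\mathcal O$, and a partition of the unobserved nodes. The states of the parts are mutually independent given $(\mathcal H_t,\Theta_{t-1})$, for all times, rates and possible histories, if and only if every part is a union of blocks.*

*Proof.* For every $i$, the set $\{i\}\cup\mathcal N_i^{\rm in}$ is a clique of $\operatorname{mor}(G)$. So the factor $P_i$ involves unobserved nodes of at most one block. Let $\mathcal O_K$ be the set of observed nodes with an in-neighbor in $K$.

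Suppose the conditional law at time $t$ is a product $\prod_K\mu_K^t$, as it is at time zero. The sum in Bayes' rule then factors over the blocks. The conditional law at time $t+1$ is therefore the product of the laws

$$
\mu_K^{t+1}(x')\propto\sum_{x\in\{0,1\}^K}\mu_K^t(x)\prod_{s\in\mathcal O_K}P_s\big(X_s(t+1)\mid x,X_{\mathcal O}(t)\big)\prod_{i\in K}P_i\big(x_i'\mid x,X_{\mathcal O}(t)\big). \tag{2}
$$

Conversely, if a block meets two parts, some link $\{u,v\}$ joins different parts. Set all rates to zero except those named below. If $(u,v)\in E$, take $\beta_{uv}(0)=1$. Then $X_u(1)=1$ forces $X_v(1)=1$, whereas $X_u(1)=0$ does not.

For a sensor link through $s$, take $\beta_{us}(0)=\beta_{vs}(0)=1$, and suppose $s$ passes from healthy to infected. Then $(X_u(1),X_v(1))$ can be $(0,1)$ or $(1,0)$, but not $(0,0)$. In both cases the two nodes are dependent. ∎

The laws $\mu_K^t$ are described by $D$ numbers, which are continuous in the rates wherever the history is possible. Evaluating all factors in (2) for all $x$ costs $O((n+|E|)2^\kappa)$. For each $x$, the last product can be tabulated over $x'$ in $O(2^{|K|})$ operations. Inferences are marginals of $\mu_K^t$, and each prediction is the expectation of (1) over at most one block. This proves the upper bound in Theorem 1.

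If normalization is postponed to the end, the rational numbers in (2) have length polynomial in the input. This proves the first claim of Theorem 2.

**Remark 2 (Finite Precision).** The unnormalized recursion has nonnegative coefficients, so relative rounding errors of size $\eta$ accumulate to $O(t\eta)$ when $t\eta\le1$. With $b$-bit data, its nonzero entries are at least $2^{-\mathrm{poly}(t,n,b)}$. Floating-point storage therefore gives accuracy $\varepsilon$ up to time $t$ with $O(D\log(tnb/\varepsilon))$ bits. •

## IV. Computing with the Conditional SIS Process

In this section we fix a block $K$, suppose that Assumption 1 holds, and show that the conditioned process on $K$ can run programs.

A *program* is a finite sequence of instructions on one-bit registers. An instruction may:

- draw a new register that equals $1$ with a specified probability;
- negate or discard a register;
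- put the AND of two registers in a new register;
- *require* a register, which rejects the execution unless the register is $1$ and then discards it.

One register $y$ is the output. Let $q$ be the vector of draw probabilities. Let $\alpha$ be the probability of not rejecting, and $\alpha_1$ the probability of not rejecting and having $y=1$.

**Proposition 1 (Simulation of Programs).** *Consider a program that never holds more than $|K|-10$ registers. There are a history $\mathcal H_t$, a node $v\in K$, an integer $N\le t$, and rates depending on $q$ and on a parameter $\lambda\in(0,1)$, with the following property. If $\alpha>0$, the history is possible and*

$$
\hat x_v(t|t)=\frac{\alpha_1+B_1}{\alpha+B},\qquad 0\le B_1\le B\le 2^N\lambda, \tag{3}
$$

*where $B$ and $B_1$ are polynomials in $(q,\lambda)$ divisible by $\lambda$.*

*The history, $v$ and $N$ do not depend on $q$ or $\lambda$. Each draw probability affects only one healing rate at one time, through a function with nonzero derivative. The construction takes time polynomial in $n$, the program length and, for rational data, the lengths of $q$ and $\lambda$.*

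In particular,

$$
\big|\hat x_v(t|t)-\alpha_1/\alpha\big|\le 2^N\lambda/\alpha. \tag{4}
$$

The rest of the section proves the proposition. The difficulty is that nearly all nodes of $K$ hold data, while infections from the observers and evidence sent to them must pass through those same nodes.

### A. Schedules and Penalties

We prescribe that all observers are infected at time zero, and we begin by healing all unobserved nodes. A *schedule* then consists of the following steps. Here $i\in K$ and $j\in\mathcal N_i^{\rm in}$, and all rates not listed are zero.

| Step | Rates | Effect |
|---|---|---|
| $\mathsf{or}(j,i)$ | $\beta_{ji}=1$ | $X_i\leftarrow X_i\vee X_j$ |
| $\mathsf{send}(j,i)$ | $\delta_i=1$, and at the next time $\beta_{ji}=1$ | $X_i\leftarrow X_j$ |
| $\mathsf{flip}(j,i)$ | $\delta_i=\beta_{ji}=1$ | $X_i\leftarrow\bar X_iX_j$ |
| $\mathsf{coin}(i)$ | $\delta_i=1-p$ | $X_i\leftarrow X_iz$ |

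In the last row, $z$ is a fresh Bernoulli variable of mean $p$, which we call a *coin*.

There is one further step, $\mathsf{test}(S,s)$, for $s\in\mathcal O$ and $S\subseteq K\cap\mathcal N_s^{\rm in}$. It heals $s$, and at the next time sets $\beta_{us}=1$ for $u\in S$. The *prescribed history* has every observer infected at all times, except that $s$ is healthy in the middle of each of its tests. A test thus imposes $\bigvee_{u\in S}X_u=1$. An outcome of all the coins is a *run*, and a run is *valid* if it passes every test.

At each stage we designate some nodes of $K$ as carrying *tokens* and call the others *vacant*. The designation does not depend on the run, and the content of a vacant node is irrelevant. An *operation* takes the token contents and some fresh *free* coins, and either rejects or returns new tokens.

**Definition 2 (Realization).** A *realization* of an operation is a schedule together with a *penalty* $\pi$. The schedule may use *auxiliary* coins besides the free ones. The penalty is an affine function, with integer coefficients, of the coins and of node contents at specified steps. For every initial content of $K$, the following must hold.

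- **(R1)** On valid runs, $\pi\ge0$.
- **(R2)** Fix the free coins. If the operation rejects, no valid run has $\pi=0$. Otherwise exactly one does, and it gives the result of the operation.
- **(R3)** On valid runs, the content of each node after each step is a *literal* determined by the schedule alone. A literal is a constant, a coin, an initial content, or the negation of one of these.

Realizations compose by concatenating schedules and adding penalties. By (R3), the penalty of a schedule started from the all-healthy block agrees on valid runs with an affine function of the coins alone. This will let us enforce the penalty by biasing independent coins.

### B. Local Operations

Deleting a token is only a change of designation. A *move* is a copy followed by deletion of the original.

**Lemma 1 (Local Operations).** *Each operation below has a realization with $O(n)$ steps. Tokens not mentioned are unchanged.*

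1. *Copy a token across a link to a vacant node. The copy is negated exactly when the link is a sensor link.*
2. *Put a free coin on a vacant node which is linked to another vacant node.*
3. *For tokens on linked nodes $u,v$, reject unless $X_u\vee X_v=1$, and delete both. Likewise, for a single token, reject unless $X_v=1$, and delete it.*
4. *Negate the token at $v$, given a path of links $v,b,b'$ with $b$ and $b'$ vacant.*

*Proof.* We use three routines. The routes they follow resemble those of Shachter's Bayes ball [13].

**Exchanging along an edge.** Let $(j,i)$ be an edge inside $K$, with contents $X_j=f$ and $X_i=a$. We call $f$ the *flag*. An *exchange* performs $\mathsf{flip}(j,i)$, $\mathsf{coin}(j)$ and $\mathsf{or}(j,i)$, with an auxiliary coin $z$, and contributes $z-a$ to the penalty. Afterwards

$$
X_j=fz,\qquad X_i=f(\bar a\vee z). \tag{5}
$$

We regard $X_i$ as the new flag. It equals $1$ exactly when $f=1$ and $z\ge a$. In that case the penalty is nonnegative, and it vanishes exactly when $z=a$. So the flag moves forward along the edge, and at zero penalty the content $a$ moves backward.

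**Charging a vacant node.** Let $o,v_1,\dots,v_l=v$ be a shortest path from $\mathcal O$ to a vacant node $v$. All $v_k$ lie in $K$. The routine $\mathsf{charge}(v)$ performs:

- $\mathsf{send}(v_k,v_{k+1})$ for $k=l-1,\dots,1$;
- $\mathsf{or}(o,v_1)$;
- exchanges on $(v_1,v_2),\dots,(v_{l-1},v_l)$, in this order.

This leaves a flag at $v$. If that flag is $1$ and the penalty is zero, every other node has its original content.

**Verifying a node.** Let $v=u_1,\dots,u_l,s$ be a shortest path from $v$ to $\mathcal O$. The routine $\mathsf{verify}(v)$ treats $X_v$ as a flag and performs:

- exchanges on $(u_1,u_2),\dots,(u_{l-1},u_l)$, in this order;
- $\mathsf{test}(\{u_l\},s)$;
- $\mathsf{send}(u_k,u_{k+1})$ for $k=l-1,\dots,1$.

The node $v$ is then vacant. The test can pass only if $X_v$ was $1$. If it passes with zero penalty, every other node has its original content.

In the constructions below, the flag produced by each charge is later tested or verified. By (5), all flags are therefore $1$ on a valid run. Each exchange then has nonnegative penalty and leaves the literals $z$ and $1$. Zero penalty forces $z=a$ in each exchange in turn. Conversely, these choices preserve the flags and restore the other nodes. This establishes (R1)–(R3) for the exchanges, and it remains to specify the other steps.

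**Copying from $u$ to $v$.** If $(u,v)\in E$, use $\mathsf{send}(u,v)$. Otherwise, if $(v,u)\in E$, use $\mathsf{charge}(v)$, an exchange on $(v,u)$, $\mathsf{verify}(u)$ and $\mathsf{send}(v,u)$. For a sensor link through $s$, use

$$
\mathsf{charge}(v),\quad \mathsf{test}(\{v\},s),\quad \mathsf{coin}(v),\quad \mathsf{test}(\{u,v\},s), \tag{6}
$$

and add $X_u+X_v-1$ to the penalty. The last test makes this term nonnegative. It vanishes exactly when the auxiliary coin at $v$ equals $\bar X_u$.

**Creating a free coin.** On a sensor link, use the first three steps of (6). On an edge $(j,i)$ with both ends vacant, use $\mathsf{charge}(j)$, $\mathsf{send}(j,i)$, $\mathsf{coin}(j)$ and $\mathsf{verify}(i)$. The coin is now at $j$, and can be sent to $i$ if desired.

**Rejecting.** On a sensor link through $s$, use $\mathsf{test}(\{u,v\},s)$. On an edge $(u,v)$, use $\mathsf{or}(u,v)$ and $\mathsf{verify}(v)$. The disjunction equals the constant $1$ on valid runs, so (R3) holds. For a single token, use $\mathsf{verify}(v)$.

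**Negating.** By Assumption 1, $b$ has an in-neighbor $u$, which lies in $K\cup\mathcal O$. If $u\ne v$ and $u$ carries a token, move that token through $b$ to $b'$. Next move the token at $v$ to $b$. Now $u$ is observed or vacant.

If $u$ is observed, use $\mathsf{flip}(u,b)$. If it is vacant, use $\mathsf{charge}(u)$, $\mathsf{flip}(u,b)$ and $\mathsf{verify}(u)$. Finally, reverse the moves. Each token crosses each link an even number of times, so the negations caused by sensor links cancel. ∎

Fix a rooted spanning tree $T$ of the links of $K$. Define the *value* of a token at $v$ to be $X_v$, negated once for each sensor link on the tree path from the root to $v$. Copies and moves along $T$ preserve values. On an edge of $T$, operation 3 rejects one particular pair of values. By negating the tokens beforehand, we can make it reject any chosen pair.

### C. Gates and Rearrangement

Regard some tokens as an ordered list. The *list operations* are: insert a free coin at any place, delete a token, negate a token, and reject a chosen pair of values of two consecutive tokens while keeping both.

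**Lemma 2 (Gates).** *Suppose the list operations have realizations as long as the list has length at most $\ell$. Within the same length bound, one can realize the insertion of the product $ab$ between consecutive tokens $a,b$. If $\ell\ge6$, one can realize $(a,b)\mapsto(b,a)$.*

*Proof.* Go through the four pairs $(a^*,b^*)\in\{0,1\}^2$, with $(1,1)$ last. For each pair, insert a coin between $a$ and $b$, and call its value $c$. Reject if $c=1$ and $a\ne a^*$. Reject if $c=1$ and $b\ne b^*$. Delete $c$ unless this is the last pair.

Let $\pi$ be the total penalty of these list operations, and let $c_1,\dots,c_4$ be the four inserted values. Declare these four coins auxiliary, and use the penalty

$$
\pi'=4\pi+1-c_1-c_2-c_3-c_4.
$$

On a valid run with $\pi\ge1$, we have $\pi'\ge1$. On a valid run with $\pi=0$, the list operations act as specified, so only the coin belonging to the pair $(a,b)$ can have value $1$. Then $\pi'\ge0$, with equality exactly when that coin has value $1$, and in this case $c_4=ab$. This proves (R1) and (R2). Property (R3) is inherited.

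With negations, we can now insert any AND or OR of two consecutive tokens or their negations. Since $a\bar b=a\cdot\overline{ab}$, we can insert $a\oplus b$ by

$$
(a,b)\to(a,ab,b)\to(a,a\bar b,ab,\bar ab,b)\to(a,a\bar b,a\oplus b,\bar ab,b)\to(a,a\oplus b,b), \tag{7}
$$

where $ab$ is deleted before $a\oplus b$ is inserted. This uses at most three extra places.

The classical crossover by three exclusive-or gates [14] finishes the proof. With $e=a\oplus b$, it reads

$$
(a,b)\to(a,e,b)\to(a,b,e,b)\to(b,e,b)\to(b,e,a,b)\to(b,a).
$$

The length never exceeds six. ∎

The next argument is in the spirit of pebble motion on graphs [15]. Lemma 2 supplies the crossings which pebbles on a path cannot make.

**Lemma 3 (Rearrangement).** *If at least eight nodes of $K$ are vacant, taking the tokens to any prescribed distinct nodes, with their values preserved, has a realization with polynomially many steps.*

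*Proof.* In a tree, occupancy can be transferred from a node $u$ to a vacant node $v$. Advance each token on the path from $u$ to $v$ to the place of the next one, starting with the token nearest $v$, which goes to $v$. Hence any set of occupied nodes can be changed into any other of the same size. It remains to permute the tokens.

First let $W$ be a subtree of $T$ with ten nodes and exactly two tokens. We show that these tokens can be interchanged.

If some node has three neighbors in $W$, move the tokens onto two of these neighbors. Interchange them using the third, and reverse the initial moves.

Otherwise $W$ is a path. Its tokens form a list, and moves can gather the vacant nodes in any gap. With at most six tokens there are at least four vacant nodes. Insertion and negation each need two. To reject a pair of values, gather four vacant nodes between the two tokens and copy both tokens into the gap. Negate the copies as needed, using the two vacant nodes between them. Then bring the copies together and apply operation 3 of Lemma 1. Thus Lemma 2 applies with $\ell=6$ and gives the interchange.

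Now take two tokens with no other token on the path of $T$ between them. Move one next to the other, and let $W$ consist of their two nodes. While $|W|<10$, there is a vacant node outside $W$. Let $u$ be the first node outside $W$ on the path to it. If $u$ is occupied, transfer its occupancy to that vacant node. Add $u$ to $W$.

When $|W|=10$, interchange the two tokens and reverse all the preparatory moves. The result transposes these two tokens and fixes the others. The pairs which can be transposed in this way form a connected graph on the tokens. So every permutation is a product of $O(n^2)$ such transpositions. ∎

### D. Simulation of Programs

*Proof of Proposition 1.* Represent each register by a token. With two temporary copies there are at most $|K|-8$ tokens, so Lemma 3 lets us place them wherever Lemma 1 requires. All list operations are therefore realizable for lengths up to $|K|-10$, for any ordering of the registers.

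Lemma 2 realizes AND, and Lemma 1 realizes the other instructions. Before a register is required or output, we negate its token if necessary so that the node's content equals the register's value. Let $v$ be the node holding the output.

Concatenate these realizations, and let $N$ be the number of auxiliary coins. By (R3), on valid runs

$$
\pi(z)=w_0+\sum_k w_kz_k.
$$

The integers $w_k$ are found by following the literals through the schedule. They do not depend on $q$. They are polynomially bounded, because the factor $4$ of Lemma 2 is nested at most twice.

Give coin $k$ a nominal probability $p_k$. This is $1/2$ for an auxiliary coin. For a draw, it is the specified probability or its complement, according to whether the new token's value is $z_k$ or $\bar z_k$. Choose the healing rate of that step so that

$$
\Pr(z_k=1)=\frac{p_k\lambda^{w_k}}{p_k\lambda^{w_k}+1-p_k}. \tag{8}
$$

The probability of a valid run is then a positive constant, times $\lambda^{\pi(z)}$, times the nominal probability of its draws. Suppressing violations by a small weight is a standard device; see [9, Lemma 4.1]. Here (R3) allows the whole weight to be carried by independent healing events.

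By (R2), the valid runs with $\pi=0$ have total weight $\alpha$, and those among them with $X_v=1$ have weight $\alpha_1$. By (R1), all other valid runs have $\pi\ge1$. There are at most $2^N$ of them for each outcome of the draws, so their total weight $B$ is at most $2^N\lambda$. Letting $B_1$ be the part with $X_v=1$ gives (3). The remaining claims follow from (8). ∎

## V. Limits on Inference

### A. Memory of Exact and Approximate Filters

We prove the lower bounds of Theorem 1 by writing a table into the conditional law and reading one entry later. This is the pattern of the index problem in one-way communication [16].

**Writing and reading a table.** Let $K$ be a block with $m=|K|-13\ge1$, and choose $q_a\in[0,1]$ for each $a\in\{0,1\}^m$.

The *writing program* draws $m$ fair bits $x_1,\dots,x_m$ and sets $y=0$. For each $a$ in turn, it draws a bit $e$ with probability $q_a$, replaces $e$ by $e\wedge[x_k=a_k]$ for $k=1,\dots,m$, replaces $y$ by $y\vee e$, and discards $e$.

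The *reading program* for $a$ treats $k=1,\dots,m$ in turn. It draws a bit $b$ with probability $a_k\in\{0,1\}$, requires $\overline{x_k\bar b}$ and $\overline{\bar x_kb}$, and discards $b$.

Together these programs hold at most $m+3=|K|-10$ registers. They have $\alpha=2^{-m}$ and $\alpha_1=2^{-m}q_a$. Different choices of $a$ change only the draw probabilities of the reading program. By Proposition 1, the rates used for writing therefore do not depend on which entry is later read.

A block with at most $13$ nodes stores a single entry. By Assumption 1, it has a node $v$ with an observed in-neighbor $o$. We apply $\mathsf{or}(o,v)$ and then $\mathsf{coin}(v)$ with the chosen probability. The entry equals $\hat x_v$, and no reading steps are needed.

Run the writing schedules of all blocks one after another, ending at a time $t_0$. They store a vector $q$ with

$$
M=\sum_K\max\{1,2^{|K|-13}\}\ge 2^{-13}D
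$$

entries, which we again index by $a$. The blocks use independent coins, and each test involves only one block. Writing never rejects, so the prescribed history is possible and (3) holds for each block separately.

Let $R_a$ be the exact inference at the output node after entry $a$ is read. For fixed reading rates and the prescribed observations, a filter's estimate of $R_a$ is a function of $\sigma_{t_0}$ alone.

**Approximate filters.** By (4), we can fix $\lambda$ so small that $|R_a-q_a|<1/2-\varepsilon$ for all $q$ and $a$. For $q\in\{0,1\}^M$, rounding the filter's estimate of $R_a$ recovers $q_a$. Hence $\sigma_{t_0}$ determines $q$ and takes at least $2^M$ values. This proves Theorem 1(b).

**Exact filters.** Keep the prescribed histories fixed, but now regard as variables all the writing rates and, separately, all the rates of each reading schedule. Each $R_a$ is a rational function of these variables. Its denominator is the probability of its history. That probability is a nonzero sum, with positive coefficients, of products of rates and complements of rates. It is therefore positive whenever all rates lie in $(0,1)$.

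Let $\xi\in\mathbb R^M$ consist of the writing rates which carry the entries of $q$, and put

$$
J=\det\big(\partial R_a/\partial\xi_b\big)_{a,b}.
$$

By (3), the matrix $(\partial R_a/\partial q_b)$ at $q=(1/2,\dots,1/2)$ tends to the identity as $\lambda\to0$. Also $d\xi_b/dq_b\ne0$. So $J\ne0$ at our schedule for small $\lambda$, and $J$ is not the zero rational function.

Consequently $J\ne0$ at some point all of whose coordinates lie in $I$. Fix all rates other than $\xi$ at this point. By the inverse function theorem, $\xi\mapsto(R_a)_a$ is injective on a nonempty open subset of $I^M$. For an exact filter this map factors through $\sigma_{t_0}$.

Thus $\xi\mapsto\sigma_{t_0}$ is a continuous injection from a nonempty open subset of $\mathbb R^M$ into $\mathbb R^d$. By Brouwer's invariance of domain, such an injection exists only if $d\ge M$. This last step is classical; see, for example, [17, Lemma 11]. Theorem 1(a) follows. ∎

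### B. Running Time

We now complete the proof of Theorem 2. As in [8], we condition on unlikely evidence to expose a satisfying assignment.

**Approximate inference.** Let $\Phi$ be a 3-CNF formula in $m=\kappa-13\ge1$ variables. Fix a rational $\rho\in(0,1/2-\varepsilon)$. Consider the program which draws $m$ fair bits $x$, computes $y=\Phi(x)$ clause by clause, draws a bit $b$ with probability $\eta=\rho2^{-m-1}$, and requires $y\vee b$. It holds at most $m+3$ registers, and $\alpha\ge\eta$.

If $\Phi$ is unsatisfiable, then $\alpha_1=0$. Otherwise $\alpha_1\ge2^{-m}$ and $\alpha-\alpha_1\le\eta$, so $\alpha_1/\alpha\ge1-\rho/2$.

Apply Proposition 1 to a largest block, with $\lambda=\rho\eta2^{-N-1}$. By (4), the inference is at most $\rho$ in the first case and at least $1-\rho$ in the second. An estimate with error $\varepsilon$ decides satisfiability. The reduction takes time polynomial in $n$ and the length of $\Phi$.

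If $\kappa/\log n$ is unbounded on $\mathcal C$, the class contains a sequence of pairs with $m\to\infty$ and $n=2^{o(m)}$. Hard-wire these pairs into a polynomial-time inference algorithm. This gives circuits of size $2^{o(m)}$ for satisfiability for infinitely many $m$, contrary to the hypothesis.

**Exact inference with rates in $I$.** We use interpolation, a standard tool in counting reductions [18]. Let $\theta^*$ be the rate sequence just constructed. Let $\theta^\circ$ have all entries equal to a fixed rational number in $I$. Along the line $\theta^\circ+\tau(\theta^*-\theta^\circ)$, the inference is a ratio of polynomials in $\tau$ of degree at most $\Delta=t(n+|E|)$. Its denominator is positive on $[0,1]$.

All rates lie in $I$ when $0\le\tau\le\tau_0$, for a constant $\tau_0>0$ depending only on $I$. The exact values at $2\Delta+1$ rational points of this interval determine the rational function. It is recovered in polynomial time by solving a linear system and cancelling common factors. Its value at $\tau=1$ decides satisfiability, and the same contradiction follows. ∎

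### C. Accuracy on Average

The histories used above can be very unlikely. When all edges go in both directions, a version of the bound holds for histories generated by the process itself. Let $\kappa_0\le\kappa$ be the size of a largest component of $G-\mathcal O$.

**Theorem 4 (Memory on Typical Histories).** *Let $G$ be connected and symmetric, let $\mathcal O\ne\emptyset$, and suppose $\kappa_0\ge14$. Consider a filter whose expected absolute error, given $X(0)\neq0$, is at most $1/6$ for every fixed rate sequence, node and time. It stores at least $2^{\kappa_0-17}$ bits.*

*Proof.* Condition on $X(0)\ne0$. After $n$ steps with all $\beta=1$ and all $\delta=0$, every node is infected. Heal the unobserved nodes. We work in a largest component of $G-\mathcal O$, with a spanning tree of direct links. Some node $v_0$ of this component is adjacent to an observer $o$.

Copies along this tree need only $\mathsf{send}$. On a path, we can insert $a\vee b$, $a\bar b$ or $\bar ab$ between consecutive tokens by making adjacent copies and applying $\mathsf{or}$ or $\mathsf{flip}$. We obtain $ab$ as $a\cdot\overline{a\bar b}$. Hence (7), the crossover and Lemma 3 need no coins, tests or observers.

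Draws and negations can be made at $v_0$ using $o$. An AND can be made by bringing two copies together, negating one beforehand, and applying $\mathsf{flip}$. The writing program with $m=\kappa_0-13$ therefore runs exactly, with all observers infected throughout.

Write a uniformly random table $q\in\{0,1\}^M$, where $M=2^m$, ending at time $t_0$. The address $x$ is uniform and independent of $(q,\sigma_{t_0})$. For each $k$, bring $x_k$ to $v_0$, heal $o$, and set $\beta_{v_0o}=1$ for one step. These observations reveal $x$, so the exact inference at the node holding $y$ is $q_x$.

Given $x=a$, the rounded estimate is a function of $\sigma_{t_0}$. Let $e_a$ be the probability that it differs from $q_a$. By Markov's inequality, the average of the $e_a$ is at most $1/3$. Independence of the entries, Fano's inequality and concavity of $h$ bound the entropy of the memory:

$$
H(\sigma_{t_0})\ge\sum_a\big(1-H(q_a\mid\sigma_{t_0})\big)\ge\sum_a\big(1-h(e_a)\big)\ge M\big(1-h(1/3)\big)>M/16.
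$$

Since $M/16=2^{\kappa_0-17}$, the claim follows. ∎

## VI. Rolling Horizon Control with Arbitrary Observers

At each time, the controller of [1] minimizes a cost of the rates subject to

$$
\sum_{i\in V}\hat x_i(t+1|t)\le r\sum_{i\in V}\hat x_i(t|t), \tag{9}
$$

where $r\in(0,1)$ is given. The change of variables introduced there remains valid without conditional independence.

**Theorem 5 (Convexity and Convergence).** *Fix any $G$ and $\mathcal O$. Let $\omega$ exceed the maximum in-degree, and put $\gamma_{ji}=(1-\beta_{ji})^\omega$. Then (9) is a feasible convex constraint in $(\delta,\gamma)$. It can be evaluated from the filter (2) in $O((n+|E|)2^\kappa)$ operations. Every controller satisfying it at all times achieves*

$$
\mathbb E\sum_iX_i(t)\le r^t\,\mathbb E\sum_iX_i(0).
$$

*Proof.* For a fixed state $x$, the probability (1) equals

$$
(1-\delta_i)x_i+(1-x_i)\Big(1-\prod_{j\in\mathcal N_i^{\rm in}:\,x_j=1}\gamma_{ji}^{1/\omega}\Big).
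$$

A monomial with nonnegative exponents of sum at most one is concave, so this expression is convex. Each prediction is an average of such expressions over at most one block, with weights that do not depend on the current rates. This gives convexity and the operation count.

The choice $\delta=1$, $\beta=0$ is feasible. Taking expectations in (9) and iterating gives the decay. ∎

Whenever the cost is convex in $(\delta,\gamma)$, as assumed in [1], the controller thus solves a convex program. Its constraint can be evaluated in polynomially many operations if $\kappa=O(\log n)$.

## VII. An Example: The Square Grid

We illustrate the saving in observers on the $L\times L$ grid, with edges in both directions and $n=L^2$. Under the vertex cover condition, the unobserved nodes have pairwise disjoint closed neighborhoods. At least $(4/5-o(1))n$ nodes must then be observed.

**Corollary 1 (Observers on the Grid).** *Fix $C\ge2$. The smallest nonempty observer set admitting an exact continuous filter of order at most $n^C$ has size $\Theta(n/\sqrt{\log n})$. The lower bound also holds for filters which store $n^C$ bits and are accurate on average in the sense of Theorem 4.*

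*Proof.* Let $k=\lfloor\sqrt{\log n}\rfloor$. Observe the nodes with a coordinate congruent to $0$ or $1$ modulo $k+2$. This uses $O(n/k)$ observers. The remaining rectangles have at most $k^2$ nodes and lie at distance at least three from each other. So $\kappa\le\log n$ and $D\le n^2$.

Conversely, Theorem 1(a) or Theorem 4 forces $\kappa_0=O(\log n)$, which is less than $L$ for large $n$. A component $Q$ of $G-\mathcal O$ meets at least $\sqrt{|Q|}$ rows or at least $\sqrt{|Q|}$ columns. Each such line contains an edge from $Q$ to $\mathcal O$. Hence

$$
4|\mathcal O|\ge\sum_Q\sqrt{|Q|}\ge\frac{n-|\mathcal O|}{\sqrt{\kappa_0}},
$$

which gives $|\mathcal O|=\Omega(n/\sqrt{\log n})$. ∎

## VIII. Summary and Future Work

On a strongly connected network with at least one observer, the block sizes determine the minimal order of an exact continuous SIS filter up to an absolute constant. Allowing a worst-case error close to $1/2$ does not remove the exponential dependence on these sizes.

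Several questions remain open. Our bounds do not cover rates which are constant in time, and the bounds for approximate filters do not cover rates bounded away from $0$ and $1$. For accuracy on average, we do not know the right parameter when $\kappa$ is much larger than $\kappa_0$. It would also be useful to know whether the factor $4^\kappa$ in the update time can be reduced to about $2^\kappa$.
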